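# A Square-Root Law for the State Dimension in Imitation Learning From Observation Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much interaction it takes to imitate an expert, from states alone, in a kernelized nonlinear regulator with $d$ features and $n$-dimensional states. The guarantee for MobILE asks for about $(d^2+dn)/\epsilon^2$ episodes, however many demonstrations are available. We show that with plentiful demonstrations the minimax number of episodes is

$$\frac{d^2+\min\{\ln|\mathcal F|,\ d^{3/2}\sqrt n\}}{\epsilon^2},$$

up to logarithms and powers of the horizon, where $\mathcal F$ is the discriminator class. In particular, the expert's state distribution can be matched in total variation at a cost that grows only as $\sqrt n$. The learner achieves this by estimating the size of its model error without estimating its direction. The matching lower bound holds even if the law of the expert's state trajectories is known exactly.

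## 1 Introduction

This paper is about Imitation Learning from Observation Alone (ILFO) with high-dimensional states. An ILFO learner sees where the expert went but not which actions it took, so it must experiment with the environment. Recordings are often cheap and experiments expensive, which makes the number of episodes the resource to economize.

Kidambi, Chang and Sun [1] proposed MobILE, which matches state distributions inside a calibrated model with an exploration bonus. For the kernelized nonlinear regulator (KNR), with $T$ episodes and $N$ expert states, they bound the excess cost by

$$\widetilde O\Big(H^3\sqrt{(d^2+dn)/T}+H\sqrt{\ln|\mathcal F|/N}\Big).$$

The term $dn$ pays for learning every entry of the dynamics matrix, and it remains when $N=\infty$. Their lower bound also allows $N=\infty$, but uses one-dimensional states. This leaves a natural question: *if the expert can be watched for as long as we like, how much of the state dimension must still be paid for through interaction?*

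**Our Contributions:**

1. We give an algorithm that replaces $dn$ by $d^{3/2}\sqrt n$ for every discriminator class, including all bounded functions (Theorem 1). For $n\ge d$ this saves a factor $\sqrt{n/d}$ in episodes.
2. For small classes, a variant replaces $dn$ by $\ln|\mathcal F|$ (Theorem 2).
3. We prove that the better of these bounds is optimal, up to logarithms, jointly in $d$, $n$, $|\mathcal F|$ and $T$ (Theorem 3). Thus rich discriminators carry an interaction cost that demonstrations cannot remove.

We do not determine the optimal power of $H$. Our upper bounds also need a polynomial number of expert states, linear in $n$, which can exceed what MobILE needs.

### 1.1 Related Works

**Imitation from observation.** FAIL [2] avoids dependence on the state space, but pays for the number of actions and needs approximately Bellman-complete discriminators. The interaction bound of MB-AIL [3] contains the metric entropy of the model class, which is of order $dn$ here. Moulin, Neu and Viano [4] give upper and lower bounds for imitation without actions in linear MDPs. To our knowledge, no earlier result identifies the dependence on $n$ for ILFO in KNRs.

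**Online control.** Kakade et al. [5] prove regret $\widetilde O(\sqrt{d(d+n)H^3T})$ for KNRs with revealed costs. The bounds of Perdomo et al. [6] for linear control replace $n$ by quantities such as the trace of the noise covariance, which equals $n$ in our setting. Learning only what the value function can detect is the idea behind value-targeted regression [7].

**Statistical tools.** The closest precedent for our exponent is due to Cai and Zhang [8]. They show that the right singular space of a noisy $n\times d$ matrix is estimable at squared signal strength $\sqrt{nd}$, before the left one is. Our problem adds adaptive designs, nonlinear feedback and a cost class of prescribed size. We also borrow multiplicative weights over costs [9], the Clark–Ocone representation, description-length arguments for adaptive testing [10], Gaussian conditioning [11] and soft covering [12].

## 2 Setting

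States lie in $\mathbb R^n$ (our $n$ is $d_s$ in [1]). The action set is finite, and no bound depends on its size. An episode starts at a fixed $s_0$ and follows

$$s_{h+1}=W\phi(s_h,a_h)+\xi_h,\qquad \xi_h\sim\mathcal N(0,I_n),\qquad h=0,\dots,H-1,$$

with independent noise. The measurable feature map $\phi$ is known and takes values in the unit ball of $\mathbb R^d$. The matrix $W$ is unknown, with $\|W\|\le B$ for a known $B\ge1$. Other noise levels reduce to this one by rescaling.

Policies are Markov and may depend on time. The learner may output a mixture of them. For $f:\mathbb R^n\to[0,1]$, let $V^\pi_f=\mathbb E_\pi\sum_{h=1}^Hf(s_h)$, and write $V_f^e$ for the value of the expert $\pi^e$.

Throughout, $C$ denotes a universal constant that may change between occurrences, and $L=\ln(3TB^2)$. Unmarked matrix norms are operator norms.

### 2.1 Function Approximation Setup

The true cost $c$ is never observed, but lies in a known class $\mathcal F$ of measurable $[0,1]$-valued functions. The learner receives $N$ independent states $s_i^e$ from the expert's distribution averaged over $h=1,\dots,H$. Put

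$$\overline V_f=\frac HN\sum_{i=1}^N f(s_i^e),\qquad 
\varepsilon_N=H\sqrt{\frac{\ln(2|\mathcal F|)}N}+H^2\Big(\frac{d^2n+dB^4}N\Big)^{1/4}.$$

The case $N=\infty$ means that this distribution is known. Then $\overline V_f=V_f^e$, we set $\varepsilon_\infty=0$, and $\mathcal F$ may be infinite. As in [1], the results are statistical: planning is performed by a measurable oracle.

## 3 Algorithm

Our framework models the dynamics only inside the subspace used by the expert, and charges a penalty $\rho_t$ for leaving it. Its two variants, **Norm** and **Witness**, differ in the penalty and the planning rule.

> **Algorithm 1.** Let $Q$ project onto the top $\min\{d,n\}$ eigenvectors of the second-moment matrix of the expert states. Set $Q^\perp=I-Q$ and $\lambda=B^{-2}$. For $t=1,\dots,T$:
>
> 1. From the stored pairs $(\phi_i,y_i)_{i<t}$, compute $\Lambda_t=\sum_{i<t}\phi_i\phi_i^\top$, $\Sigma_t=\lambda I+\Lambda_t$ and $\widehat W_t=\sum_{i<t}y_i\phi_i^\top\Sigma_t^{-1}$.
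> 2. Set $\gamma_t(z)=\beta\|z\|_{\Sigma_t^{-1}}$ and $b_t(z)=2\rho_t(z)-3\gamma_t(z)$.
> 3. Plan a policy $\pi_t$. In the Witness variant, also run an audit episode.
> 4. Run $\pi_t$ and draw a uniform step $h\in\{0,\dots,H-1\}$. Store $(\phi_t,y_t)=(\phi(s_h,a_h),s_{h+1})$ and discard the rest of this episode.
>
> Return the uniform mixture of $\pi_1,\dots,\pi_T$.

### 3.1 Components of the Algorithm

**Model values.** Given $\pi$ and $f$, set $\widehat V_H=0$ and recurse backwards. With $z=\phi(s,a)$ and $\xi\sim\mathcal N(0,I)$, let

$$G_{h+1}=f+\widehat V_{h+1},\qquad 
q_h(s,a)=\operatorname{clip}_{[0,H-h]}\big(\mathbb E\,G_{h+1}(Q\widehat W_tz+\xi)+Hb_t(z)\big),$$

and $\widehat V_h(s)=\mathbb E_{a\sim\pi_h(s)}q_h(s,a)$. Write $\widehat V^\pi_{t,f}=\widehat V_0(s_0)$.

**The Norm variant.** Take $\beta=C(dL+\sqrt{ndL})^{1/2}$ and

$$\rho_t(z)=\Big(\|Q^\perp\widehat W_tz\|^2-\operatorname{rank}(Q^\perp)\,z^\top\Sigma_t^{-1}\Lambda_t\Sigma_t^{-1}z\Big)_+^{1/2}.$$

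Choose $\pi_t$ to minimize $\sup_{f\in\mathcal F}(\widehat V^\pi_{t,f}-\overline V_f)$ to within $1/T$.

**The Witness variant.** Take $\beta=C\sqrt d\,L$. Maintain a projector $R_t$ orthogonal to $Q$, starting from $R_1=0$, and use $\rho_t(z)=\|R_t\widehat W_tz\|$.

Let $f_t$ be the average of $\mathcal F$ under exponential weights with learning rate $\sqrt{2\ln|\mathcal F|/T}$ and the gains defined below. Choose $\pi_t$ to minimize $\widehat V^\pi_{t,f_t}$ by acting greedily in the recursion. The audit is one additional episode of $\pi_t$, used as follows.

1. Give each $f$ the gain $\big(\sum_{h=1}^Hf(s_h)-\overline V_f\big)/H$.
2. Draw a uniform step $h$ and set $\psi_t=\phi(s_h,a_h)$. Simulate a Brownian bridge $(Y_r)_{0\le r\le1}$ from $Q\widehat W_t\psi_t$ to $s_{h+1}$. Using the recursion for $(\pi_t,f_t)$, form the *witness*
$$u_t=\int_0^1\nabla g_r(Y_r)\,dr,\qquad g_r(y)=\tfrac1H\,\mathbb E\,G_{h+1}(y+\sqrt{1-r}\,\xi).$$
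3. Let $v_t$ be the unit vector along $(I-Q-R_t)u_t$, or zero if that vector vanishes. Set $R_{t+1}=R_t+v_tv_t^\top$ if
$$|\langle v_t,\widehat W_t\psi_t\rangle|>\rho_t(\psi_t)+3\gamma_t(\psi_t),\tag{1}$$
and set $R_{t+1}=R_t$ otherwise.

### 3.2 The Estimation and Detection Tradeoff

Projecting onto $Q$ does not suffice by itself. The learner's actions can push the state in directions the expert never used, and both costs and later features can react to them.

However, the expert shows that such motion is avoidable, so it is enough to detect it. Regression noise inflates $\|Q^\perp\widehat W_tz\|^2$ by up to about $n\|z\|^2_{\Sigma_t^{-1}}$, and Norm subtracts this inflation. What remains is of order $\sqrt{nd}\,\|z\|^2_{\Sigma_t^{-1}}$, uniformly in $z$. Witness instead tracks only those directions to which its value functions have reacted. It needs just $\widetilde O(d)$ of them.

## 4 Analysis

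This section states the upper and lower bounds. Proofs are in Appendix A.

### 4.1 Regret Bounds

**Theorem 1 (Main result).** For every class $\mathcal F$, the Norm variant uses $T$ episodes and satisfies

$$\frac1T\sum_{t=1}^T\mathbb E\sup_{f\in\mathcal F}\big(V_f^{\pi_t}-V_f^e\big)\le CH^2L\sqrt{\frac{d^2+d^{3/2}\sqrt n}T}+C\varepsilon_N.$$

For $N=\infty$ we may take all measurable $[0,1]$-valued functions. The supremum is then $H$ times the total variation distance between the two averaged state distributions.

**Theorem 2 (Small discriminator classes).** For finite $\mathcal F$ and every $c\in\mathcal F$, the Witness variant uses $2T$ episodes and satisfies

$$\frac1T\sum_{t=1}^T\mathbb E\big[V_c^{\pi_t}-V_c^e\big]\le \frac{CH^2dL^{3/2}}{\sqrt T}+H\sqrt{\frac{2\ln|\mathcal F|}T}+C\varepsilon_N.$$

### 4.2 The Lower Bound and the Minimax Rate

For $K\ge1$, define $D=d^2+\min\{\ln K,\ d^{3/2}\sqrt n\}$.

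**Theorem 3.** There are universal constants $d_0,C,c_0>0$ with the following property. Let $d\ge d_0$, $n\ge1$, $B\ge C\sqrt{\ln d}$, $T\ge D$ and $H=2$. There exist a feature map, a class with $|\mathcal F|\le K$, and a family of instances $(W,\pi^e,c)$ such that:

- all instances have the same law of expert state trajectories;
- every learner that outputs $\widehat\pi$ after $T$ episodes has, on some instance,
$$\mathbb E\big[V_c^{\widehat\pi}-V_c^e\big]\ge c_0\sqrt{\frac D{T\ln d}}.$$

Demonstrations carry no information about the instance in this family, so the bound holds for every $N$. Together, the three theorems give the minimax excess cost $\widetilde\Theta(\sqrt{D/T})$ for $N=\infty$, up to powers of $H$. The same rate holds for any finite $N$ large enough that $\varepsilon_N$ is dominated. When $n\ge d$ there are three regimes:

| Discriminator class | Episodes for excess cost $\epsilon$ |
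|---|---|
| $\ln\lvert\mathcal F\rvert\le d^2$ | $d^2/\epsilon^2$ |
| $d^2\le\ln\lvert\mathcal F\rvert\le d^{3/2}\sqrt n$ | $\ln\lvert\mathcal F\rvert/\epsilon^2$ |
| larger, or all bounded functions | $d^{3/2}\sqrt n/\epsilon^2$ |

## 5 Conclusions

With enough demonstrations, imitation in a KNR costs less than identifying its dynamics. The price of the state dimension falls to a square root, and for rich costs it can fall no further. The optimal horizon dependence remains open, as does the smallest number of demonstrations that permits this rate.

## A Analysis of Algorithm 1

We first prove a lemma shared by both variants, then treat each theorem in turn. In the upper bounds we condition on the demonstrations until the last step, so $Q$ is fixed. Write $z_h=\phi(s_h,a_h)$ and

$$\eta=\frac1H\sum_{h=0}^{H-1}\mathbb E_{\pi^e}\|Q^\perp Wz_h\|,\qquad \omega=\sup_{f\in\mathcal F}|\overline V_f-V_f^e|.$$

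Lemma 9 and Hoeffding's maximal inequality give

$$\mathbb E[H^2\eta+\omega]\le C\varepsilon_N.\tag{2}$$

Let $M_t=\sum_{i<t}(y_i-W\phi_i)\phi_i^\top$. The regression error is

$$(\widehat W_t-W)z=M_t\Sigma_t^{-1}z-\lambda W\Sigma_t^{-1}z,\qquad \|\lambda W\Sigma_t^{-1}z\|\le\|z\|_{\Sigma_t^{-1}}.\tag{3}$$

The stored feature comes from a uniform step. Lemma 7(b) and Cauchy–Schwarz therefore give

$$\mathbb E\sum_{t=1}^T\sum_{h=0}^{H-1}\mathbb E_{\pi_t}\min\{1,\gamma_t(z_h)\}\le H\beta\sqrt{2dLT}.\tag{4}$$

For given $t,\pi,f$, define

$$\Delta_h(z)=\tfrac1H\big(\mathbb E\,G_{h+1}(Wz+\xi)-\mathbb E\,G_{h+1}(Q\widehat W_tz+\xi)\big).$$

Since $G_{h+1}\in[0,H]$, Pinsker's inequality gives $|\Delta_h(z)|\le\|(W-Q\widehat W_t)z\|$.

**Lemma 4 (Simulation and optimism).** For all $\pi$ and all $f$ with values in $[0,1]$,

$$V_f^\pi-\widehat V^\pi_{t,f}\le H\sum_h\mathbb E_\pi\min\{1,(\Delta_h-b_t)_+(z_h)\}.$$

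Moreover, $\widehat V^{\pi^e}_{t,f}\le V_f^e+3H^2\eta$ provided that, for all $z$,

$$\|Q(\widehat W_t-W)z\|\le\gamma_t(z)\quad\text{and}\quad\rho_t(z)\le\|Q^\perp Wz\|+\gamma_t(z).\tag{5}$$

*Proof.* Telescoping gives

$$V_f^\pi-\widehat V^\pi_{t,f}=\sum_h\mathbb E_\pi\big[\mathbb E_\xi G_{h+1}(Wz_h+\xi)-q_h(s_h,a_h)\big].$$

The first term in the bracket lies in $[0,H-h]$, so clipping moves $q_h$ towards it. Hence the bracket lies between $0$ and $H(\Delta_h-b_t)(z_h)$, and is at most $H$. This proves the first claim.

Under (5), $|\Delta_h(z)|\le\|Q^\perp Wz\|+\gamma_t(z)$ and $b_t(z)\le2\|Q^\perp Wz\|-\gamma_t(z)$. The bracket is then at least $-3H\|Q^\perp Wz_h\|$. Taking $\pi=\pi^e$ proves the second claim. ∎

### A.1 Proof of Theorem 1

**Lemma 5 (Estimating the size of the error).** In the Norm variant, with probability at least $1-1/T$, for all $t\le T$ and all $z$,

$$\|Q(\widehat W_t-W)z\|\le\gamma_t(z),\qquad \big|\rho_t(z)-\|Q^\perp Wz\|\big|\le\gamma_t(z).$$

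*Proof.* We use three events, each failing with probability at most $1/(3T)$. The first inequality follows from (3) and Lemma 7(a), applied to the noise projected by $Q$.

Let $m=\operatorname{rank}Q^\perp$. We next show that

$$\big|\|Q^\perp M_tx\|^2-m\,x^\top\Lambda_tx\big|\le C(dL+\sqrt{ndL})\,\|x\|_{\Sigma_t}^2\quad\text{for all }t\le T,\ x\in\mathbb R^d.\tag{6}$$

Fix a unit vector $x$. The increments of $Q^\perp M_tx$ are conditionally Gaussian with covariance $\langle\phi_t,x\rangle^2Q^\perp$. This process can therefore be realized as an $m$-dimensional Brownian motion $\mathsf B$ read at the times $x^\top\Lambda_tx\le T$.

Apply Doob's inequality to exponentials of the martingale $\|\mathsf B_r\|^2-mr$. The chi-square moment generating function gives

$$\Pr\Big(\sup_{r\le\bar r}\big|\|\mathsf B_r\|^2-mr\big|>C\bar r(\sqrt{m\ell}+\ell)\Big)\le2e^{-\ell}.$$

Take a union bound over $O(L)$ dyadic values $\bar r=2^j\lambda$, and over a net of the unit sphere with mesh $1/(8\sqrt{1+TB^2})$. Then $\ell=CdL$ suffices. Every $r\le T$ has a dyadic value with $r\le\bar r\le2(r+\lambda)$, so (6) holds on the net.

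The condition number of $\Sigma_t$ is at most $1+TB^2$. Thus $x\mapsto\Sigma_t^{1/2}x/\|x\|_{\Sigma_t}$ maps our net to a $1/4$-net of the sphere. The norm of a symmetric matrix is at most twice the maximum of its absolute quadratic form on such a net. Applying this to $\Sigma_t^{-1/2}(M_t^\top Q^\perp M_t-m\Lambda_t)\Sigma_t^{-1/2}$ proves (6).

Now fix $z$. Put $x=\Sigma_t^{-1}z$, $w=Q^\perp W\Lambda_tx$ and $a=\|w\|$. Since $Q^\perp\widehat W_tz=w+Q^\perp M_tx$, the number $\rho_t(z)^2$ is the positive part of

$$a^2+2\langle w,M_tx\rangle+\big(\|Q^\perp M_tx\|^2-m\,x^\top\Lambda_tx\big).$$

The vector $w$ lies in the range of $Q^\perp W$, a fixed space of dimension at most $d$. Lemma 7(a) on that space gives $|\langle w,M_tx\rangle|\le Ca\sqrt{dL}\,\|z\|_{\Sigma_t^{-1}}$. With (6), we obtain

$$|\rho_t(z)^2-a^2|\le2a\theta+\theta^2,\qquad \theta=C(dL+\sqrt{ndL})^{1/2}\|z\|_{\Sigma_t^{-1}}.$$

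This implies $\rho_t(z)\le a+\theta$. It also implies $\rho_t(z)\ge a-3\theta$, because $a^2-2a\theta-\theta^2\ge(a-3\theta)^2$ when $a\ge3\theta$. Finally, $\Lambda_tx=z-\lambda x$, so (3) gives $|a-\|Q^\perp Wz\||\le\|z\|_{\Sigma_t^{-1}}$. A large enough constant in $\beta$ completes the proof. ∎

On the event of Lemma 5, condition (5) holds. Also $\Delta_h\le\rho_t+2\gamma_t$, so $\Delta_h-b_t\le5\gamma_t$ for every $f$. Lemma 4 and the choice of $\pi_t$ yield

$$\begin{aligned}
\sup_f(V_f^{\pi_t}-V_f^e)
&\le\omega+\sup_f(\widehat V^{\pi_t}_{t,f}-\overline V_f)+5H\sum_h\mathbb E_{\pi_t}\min\{1,\gamma_t(z_h)\},\\
\sup_f(\widehat V^{\pi_t}_{t,f}-\overline V_f)
&\le\sup_f(\widehat V^{\pi^e}_{t,f}-\overline V_f)+1/T\le\omega+3H^2\eta+1/T.
\end{aligned}$$

The failure event contributes at most $H/T$ in expectation. Average over $t$ and apply (2) and (4). ∎

### A.2 Proof of Theorem 2

Assume $T\ge d$, since otherwise the bound is trivial. Let $J=\lceil2dL\rceil$. The main difficulty is that the directions $v_t$ depend on the same data used to test them.

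**Lemma 6 (Few witnesses suffice).** In the Witness variant, with probability at least $1-1/T$, test (1) succeeds at most $J$ times and

$$\|(Q+R_t+v_tv_t^\top)(\widehat W_t-W)z\|\le\gamma_t(z)\quad\text{for all }t\le T\text{ and }z.\tag{7}$$

*Proof.* For each $S\subseteq\{1,\dots,T\}$ with $|S|\le J+1$, define a *scripted run* on the same underlying randomness. It never evaluates (1), and adds $v_t$ exactly when $t\in S$.

A scripted run reads the stored states $y_i$ only along orthonormal vectors $e_1,e_2,\dots$, namely a basis of the range of $Q$ followed by the added directions. Each new direction is determined by coordinates already read and by randomness independent of the stored noise. This is why audits use separate episodes and the rest of each fitting episode is discarded.

By induction, conditionally on everything read so far, the unread components of the stored noise vectors are independent standard Gaussians on the orthogonal complement of the current directions. Every newly read coordinate $\langle e_j,y_i-W\phi_i\rangle$ is thus a fresh standard Gaussian.

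The run therefore has the same law as one that looks these coordinates up in a table of independent vectors $g_1,\dots,g_T\sim\mathcal N(0,I_{d+J+1})$. In that description, $\phi_t$ depends only on $g_1,\dots,g_{t-1}$ and independent randomness. Lemma 7(a) bounds $\sum_{i<t}g_i\phi_i^\top\Sigma_t^{-1/2}$. In the basis $(e_j)$, the matrix $(Q+R_{t+1})M_t\Sigma_t^{-1/2}$ consists of rows of this matrix.

There are at most $(T+1)^{J+1}$ scripts. By a union bound and (3), with probability at least $1-1/T$, every scripted run satisfies

$$\|(Q+R_{t+1})(\widehat W_t-W)z\|\le C\sqrt d\,L\,\|z\|_{\Sigma_t^{-1}}\quad\text{for all }t,z.$$

Work on this event. Suppose the real run has at most $J$ successes before round $t$. Up to its test in round $t$, it agrees with the script consisting of those rounds together with $t$. Hence (7) holds in round $t$.

It remains to bound the number of successes. Put $\Gamma_t=(T+1)^{-1}I+W^\top R_tW$. If (1) and (7) both hold, then

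$$|\langle W^\top v_t,\psi_t\rangle|>\|R_tW\psi_t\|+\gamma_t(\psi_t)\ge\|\psi_t\|_{\Gamma_t},$$

where the last step uses $\Sigma_t\preceq(T+1)I$. Thus $\|W^\top v_t\|_{\Gamma_t^{-1}}>1$, and $\det\Gamma_{t+1}>2\det\Gamma_t$. The determinant can grow by a total factor of at most $(1+(T+1)B^2)^d$. So there are at most $dL/\ln2\le J$ successes through round $t$, which closes the induction. ∎

Let $\mathcal E_t$ be the event that (7) holds in round $t$ with the projector $Q+R_t$ alone. It is determined before round $t$, has probability at least $1-1/T$, and implies (5). On it,

$$\widehat V^{\pi_t}_{t,f_t}\le\widehat V^{\pi^e}_{t,f_t}\le V^e_{f_t}+3H^2\eta.\tag{8}$$

Define $X_t=\langle u_t,(W-Q\widehat W_t)\psi_t\rangle$. By Lemma 10, its conditional mean given the past, the audit step $h$ and $\psi_t$ is $\Delta_h(\psi_t)$.

Suppose (7) holds and test (1) fails. Decompose $u_t$, which has norm at most one, along $Q$, $R_t$ and $v_t$. With all functions evaluated at $\psi_t$,

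$$X_t\le\gamma_t+(\rho_t+\gamma_t)+(\rho_t+4\gamma_t)=b_t+9\gamma_t.$$

Let $I_t$ indicate that $X_t>b_t+9\gamma_t$. Lemma 6 gives $\mathbb E\sum_tI_t\le J+1$. Since $b_t+9\gamma_t\ge0$, we always have $X_t\le b_t+9\gamma_t+|X_t|I_t$. Writing $\mathbb E_t$ for expectation given the past, Lemma 4 now gives

$$V^{\pi_t}_{f_t}-\widehat V^{\pi_t}_{t,f_t}\le H^2\,\mathbb E_t\big[9\min\{1,\gamma_t(\psi_t)\}+|X_t|I_t\big].\tag{9}$$

On $\mathcal E_t$ we have $\|(W-Q\widehat W_t)\psi_t\|\le B+\beta B$, so Lemma 10 gives $\mathbb E_tX_t^2\le CL$. By Cauchy–Schwarz,

$$\sum_t\mathbb E\big[\mathbf 1_{\mathcal E_t}|X_t|I_t\big]\le\sqrt{CLT(J+1)}.$$

Combine this with (4), (8) and (9), and charge $H$ to each round in which $\mathcal E_t$ fails:

$$\sum_t\mathbb E[V^{\pi_t}_{f_t}-V^e_{f_t}]\le CH^2dL^{3/2}\sqrt T+3TH^2\eta.$$

The gains lie in $[-1,1]$, so exponential weights has regret at most $\sqrt{2T\ln|\mathcal F|}$. Taking expectations,

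$$\sum_t\mathbb E[V_c^{\pi_t}-\overline V_c]\le\sum_t\mathbb E[V^{\pi_t}_{f_t}-\overline V_{f_t}]+H\sqrt{2T\ln|\mathcal F|}.$$

Replacing $\overline V$ by $V^e$ on both sides costs at most $2T\omega$. Divide by $T$ and apply (2). ∎

### A.3 Proof of Theorem 3

Let $D_0=D-d^2$, and let $C_0$ be a large constant. Both constructions below set $\phi(s_0,\cdot)=0$. Thus $s_1\sim\mathcal N(0,I)$ under every policy, and only the cost of $s_2$ matters. The remaining definitions of $\phi$ apply to $s\ne s_0$.

**Case 1: $D_0\le C_0d^2$.** This is the usual hypercube argument from linear bandits. Actions $a$ and the parameter $\theta$ range over $\{\pm d^{-1/2}\}^d$. Take

$$\phi(s,a)=a,\qquad W=\epsilon e_1\theta^\top,\qquad \epsilon=\frac d{2\sqrt T},\qquad c(s)=\mathbf 1\{\langle e_1,s\rangle<0\},$$

and let $\mathcal F=\{c\}$. The expert plays $\theta$, so its state law does not depend on $\theta$.

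The Gaussian density exceeds $0.24$ on $[-1,1]$, so action $a$ has excess cost at least $0.24\,\epsilon(1-\langle\theta,a\rangle)$. Flipping one sign of $\theta$ changes the law of the interaction by KL divergence at most $2T\epsilon^2/d^2=1/2$. For uniform $\theta$, Pinsker's inequality shows that each sign of the output action is wrong with probability at least $1/4$. The expected excess cost is at least $0.12\,\epsilon$, which suffices.

**Case 2: $D_0>C_0d^2$.** Here $n>C_0^2d$. Let $k=\lfloor d/2\rfloor$ and $m=n-k$. For a small constant $\alpha$, set

$$r=\Big\lfloor\frac{\alpha k}{\ln k}\Big\rfloor,\qquad\tau=\frac{2T}r,\qquad\epsilon^2=\frac{\alpha D_0}{k\tau}.$$

Constants $C$ below do not depend on $\alpha$, and $d_0$ is chosen after $\alpha$. We then have $r\ge1$, $\epsilon\le1/4$, and $\epsilon^2\ge\alpha^2D/(CT\ln d)$.

*The instances.* Write $s=(s',s'')\in\mathbb R^k\times\mathbb R^m$, and call $x(s)=\arg\max_js'_j$ its context. Actions lie in $\{\pm k^{-1/2}\}^k$. Set $\phi(s,a)=(a,e_{x(s)})/\sqrt2$, padded with a zero if $d$ is odd.

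An instance is given by two matrices:

- $\Theta\in\{\pm k^{-1/2}\}^{k\times k}$, with columns $\theta_x$ and $\|\Theta\|\le C$;
- $U\in\mathbb R^{m\times k}$, with singular values in $[\epsilon/2,2\epsilon]$.

In context $x$, action $a$ produces the mean next state

$$\big(\ell e_x,\ U(a-\theta_x)\big),\qquad\ell=2\sqrt{\ln(1000k)}.$$

This is a KNR with $\|W\|\le C\sqrt{\ln d}$. The expert plays $\theta_x$, so its state law does not depend on $(\Theta,U)$. With $U^+$ the pseudoinverse, the cost is

$$c_{\Theta,U}(s)=\mathbf 1\{\langle\theta_{x(s)},U^+s''\rangle<0\}.$$

Draw $\Theta$ uniformly subject to its norm bound. Let $\nu$ be the law of a matrix with independent $\mathcal N(0,\epsilon^2/m)$ entries, conditioned on the singular value bounds. By Lemma 8, each conditioning event has probability at least $1/2$.

Draw a list of $\lceil e^{D_0/2}\rceil$ independent matrices from $\nu$, and choose $U$ uniformly from it. The list is known to the learner. Let $\mathcal F$ contain the costs of all resulting instances. Then $|\mathcal F|\le2^{k^2}\lceil e^{D_0/2}\rceil\le K$.

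*Step 1: imitation requires estimating $\Theta$.* Suppose action $a$ is played at $s_1$ in context $x$. Then $x(s_2)\ne x$ with probability at most $ke^{-\ell^2/4}=10^{-3}$.

Given $x(s_2)=x'$, the statistic in the cost is Gaussian with mean $\langle\theta_{x'},a-\theta_x\rangle$ and standard deviation in $[1/(2\epsilon),2/\epsilon]$. The expert's expected cost is $1/2$. The excess is at least $0.12\,\epsilon(1-\langle\theta_x,a\rangle)$ when $x'=x$, and at least $-1.6\,\epsilon$ otherwise.

Let column $x$ of $\widehat\Theta$ be the output policy's mean action in context $x$. These columns have norm at most one. Contexts are uniform, so

$$V_c^{\widehat\pi}-V_c^e\ge0.1\,\epsilon\big(1-\langle\Theta,\widehat\Theta\rangle/k\big)-0.002\,\epsilon.$$

Call $\langle\Theta,\widehat\Theta\rangle\ge k/2$ a *success*. If success has probability at most $1/2$, the expected excess cost is at least $\epsilon/50$. It remains to find a list for which this holds for every learner.

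*Step 2: removing adaptivity.* The only informative observation in an episode is

$$y=UA_\Theta\zeta+\xi,\qquad A_\Theta=[I,\,-\Theta],\qquad\zeta=(a,e_x).$$

The final design $\Lambda=\sum_t\zeta_t\zeta_t^\top$ has trace $2T=r\tau$. Separating its top $r$ eigenvalues gives $\Lambda\preceq E_0E_0^\top+\tau I$, where $E_0\in\mathbb R^{2k\times r}$ and $\|E_0\|_F\le\sqrt{r\tau}$.

Take a $\sqrt\tau$-net of this Frobenius ball, of size at most $(1+2\sqrt r)^{2kr}\le e^{C\alpha k^2}$. For some $E$ in the net,

$$\Lambda\preceq2EE^\top+3\tau I=XX^\top,\qquad X=[\sqrt2E,\ \sqrt{3\tau}\,I],\qquad\|X\|_F^2\le8k\tau.$$

Let $p_E$ be the best success probability of an estimator, with columns of norm at most one, in the fixed-design experiment

$$Y=UA_\Theta X+Z,$$

where $Z$ has independent standard Gaussian entries. We claim that

$$\Pr(\text{success})\le\sum_Ep_E.\tag{10}$$

Fix $E$. Stop the learner just before any query that would violate $\sum\zeta\zeta^\top\preceq XX^\top$. Whether or not it was stopped, append at most $2k$ queries of arbitrary norm that bring this sum to exactly $XX^\top$.

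If responses have mean $M\zeta$, the likelihood ratio of the completed experiment against $M=0$ is

$$\exp\Big(\big\langle M,\textstyle\sum y\zeta^\top\big\rangle-\tfrac12\|MX\|_F^2\Big).$$

So $\sum y\zeta^\top$ is sufficient. The ratio has mean one for every $M$, which identifies the moment generating function of this statistic. It follows that the statistic has the law of $(MX+Z)X^\top$. The completed experiment can therefore be simulated from $Y$, and

$$\Pr(\text{success},\ \Lambda\preceq XX^\top)\le p_E.$$

Summing over $E$ proves (10).

*Step 3: the list behaves like $\nu$.* Fix $E$ and $\Theta$. The likelihood ratio of $Y$ against pure noise has second moment

$$\exp\|UA_\Theta X\|_F^2\le e^{C\epsilon^2k\tau}=e^{C\alpha D_0}$$

under the noise law. The ratio for the list is an average of independent copies of this ratio. By Cauchy–Schwarz, the expected total variation distance between the laws of $Y$ under the list and under $\nu$ is at most

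$$\big(e^{C\alpha D_0}/e^{D_0/2}\big)^{1/2}\le e^{-D_0/8}.$$

Also, $\nu$ is at most twice the unconditioned Gaussian law. If $p'_E$ is the best success probability when $U$ has that Gaussian law, then

$$\mathbb E_{\rm list}\,p_E\le2p'_E+e^{-D_0/8}.\tag{11}$$

*Step 4: Gaussian $U$ hides $\Theta$.* The $m$ rows of $Y$ are now independent centered Gaussians with covariance

$$S_\Theta=I+\frac{\epsilon^2}mX^\top A_\Theta^\top A_\Theta X.$$

The matrix $A_\Theta^\top A_\Theta E$ has Frobenius norm at most $C\sqrt{r\tau}$. Partition the values of $\Theta$ into cells within which it varies by at most $2\sqrt{\tau/r}$. At most $(1+Cr)^{2kr}\le e^{C\alpha k^2}$ cells are needed.

Take $\Theta,\Theta'$ in one cell, and let $\Delta=A_\Theta^\top A_\Theta-A_{\Theta'}^\top A_{\Theta'}$. The blocks of $X^\top\Delta X$ are $2E^\top\Delta E$, $\sqrt{6\tau}\,\Delta E$, its transpose, and $3\tau\Delta$. Each has operator norm at most $C\tau$. Since $D_0\le Ck^{3/2}\sqrt m$,

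$$\|S_\Theta-S_{\Theta'}\|\le\frac{C\epsilon^2\tau}m\le C\alpha\sqrt{k/m}\le\frac12.$$

Because $S_{\Theta'}\succeq I$, the eigenvalues $\delta_i$ of $S_{\Theta'}^{-1/2}(S_\Theta-S_{\Theta'})S_{\Theta'}^{-1/2}$ obey the same bound. There are at most $3k$ of them. A Gaussian integral gives, for the laws $P_\Theta$ of $Y$,

$$\mathbb E_{\Theta'}\Big(\frac{dP_\Theta}{dP_{\Theta'}}\Big)^2=\prod_i(1-\delta_i^2)^{-m/2}\le e^{C\alpha^2k^2}.\tag{12}$$

For any fixed $\widehat\Theta$ with columns of norm at most one, Hoeffding's inequality bounds the prior probability of success by $2e^{-k^2/8}$. The factor two accounts for the conditioning on $\|\Theta\|$.

Choose a representative of each cell. If $Y$ were drawn from the law of the representative of $\Theta$'s cell, a sum over cells would bound the success probability by $2e^{C\alpha k^2-k^2/8}$. Changing measure with (12) and Cauchy–Schwarz gives

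$$p'_E\le2e^{C\alpha k^2-k^2/16}.$$

Combining this with (11),

$$\mathbb E_{\rm list}\sum_Ep_E\le e^{C\alpha k^2}\big(4e^{-k^2/16}+e^{-D_0/8}\big)\le\frac12$$

for small $\alpha$ and large $d_0$. Fix a list with $\sum_Ep_E\le1/2$. This choice does not depend on the learner, so (10) and Step 1 prove the theorem. ∎

## B Auxiliary Lemmas

**Lemma 7 ([13], Theorem 1 and Lemma 11).** Let $\|\phi_i\|\le1$, and let $g_i\sim\mathcal N(0,I_m)$ conditionally on $\phi_i$ and the past.

(a) With probability at least $1-\delta$, for all $t\le T$,
$$\Big\|\sum_{i<t}g_i\phi_i^\top\Sigma_t^{-1/2}\Big\|^2\le C\big(m+dL+\ln(1/\delta)\big).$$

(b) Always, $\sum_{t\le T}\min\{1,\|\phi_t\|^2_{\Sigma_t^{-1}}\}\le2dL$.

For $m=1$, the cited theorem gives the bound $2\ln(1/\delta)+\ln\det(\Sigma_t/\lambda)$. Part (a) follows by applying it on a $1/2$-net of the sphere in $\mathbb R^m$.

**Lemma 8 ([14], Theorems 4.4.5 and 4.6.1).** A uniform $k\times k$ sign matrix has norm at most $C\sqrt k$ with probability at least $1/2$. For $m\ge k$, the singular values of an $m\times k$ standard Gaussian matrix lie in $\sqrt m\pm C(\sqrt k+x)$ with probability at least $1-2e^{-x^2}$.

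**Lemma 9 (The expert's subspace).** If $N=\infty$, then $\eta=0$. If $n\le N<\infty$, then $\mathbb E\eta\le C((d^2n+dB^4)/N)^{1/4}$.

The case $N<n$ can be excluded in Theorems 1 and 2, since there $\varepsilon_N\ge H$.

*Proof.* Assume $n>d$, as otherwise $Q=I$. An expert state has the form $\mu+\xi$, where $\mu$ lies in the range of $W$, $\|\mu\|\le B$, and $\xi$ is independent of $\mu$. Let $S=\mathbb E\mu\mu^\top$. Then $\eta^2\le\operatorname{tr}(Q^\perp S)$. The second moment of the state is $I+S$, and $\operatorname{rank}S\le d$. This settles $N=\infty$.

For finite $N$, write the $n\times N$ data matrix as $A+Z$, with means $A$ and noise $Z$. Let $P$ be a rank-$d$ projector whose range contains that of $W$. Let $P_A$ project onto the row space of $A$.

The definition of $Q$ gives $\|Q^\perp(A+Z)\|_F^2\le\|(I-P)Z\|_F^2$. Set $a=\|Q^\perp A\|_F$. Expanding and using $\operatorname{tr}Q=\operatorname{tr}P$, we obtain

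$$a^2\le2a\|ZP_A\|_F+\langle Q-P,\,ZZ^\top-NI\rangle.$$

Hence $a^2\le4\|ZP_A\|_F^2+4d\|ZZ^\top-NI\|$. Independence gives $\mathbb E\|ZP_A\|_F^2\le nd$, and Lemma 8 gives $\mathbb E\|ZZ^\top-NI\|\le C\sqrt{nN}$. Thus $\mathbb Ea^2\le Cd\sqrt{nN}$.

The matrix $S-AA^\top/N$ has rank at most $d$ and expected Frobenius norm at most $B^2/\sqrt N$. Therefore

$$\mathbb E\eta^2\le\frac{\mathbb Ea^2}N+\frac{\sqrt d\,B^2}{\sqrt N}\le\frac{Cd\sqrt n+\sqrt d\,B^2}{\sqrt N}.$$

Jensen's inequality completes the proof. ∎

**Lemma 10 (Witness identity).** Let $g:\mathbb R^n\to[0,1]$ be measurable, and let $g_r(y)=\mathbb Eg(y+\sqrt{1-r}\,\xi)$. Draw $s\sim\mathcal N(y_0+\mu,I)$ and then a Brownian bridge $Y$ from $y_0$ to $s$. The vector $u=\int_0^1\nabla g_r(Y_r)\,dr$ satisfies

$$\|u\|\le1,\qquad\mathbb E\langle u,\mu\rangle=\mathbb Eg(y_0+\mu+\xi)-\mathbb Eg(y_0+\xi),\qquad\mathbb E\langle u,\mu\rangle^2\le C\ln(2+\|\mu\|).$$

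*Proof.* Differentiating the Gaussian kernel gives $\|\nabla g_r\|\le(2\pi(1-r))^{-1/2}$. This integrates to less than one.

Unconditionally, $Y_r=y_0+r\mu+\mathsf B_r$ for a standard Brownian motion $\mathsf B$. Since $g_r$ solves the backward heat equation, Itô's formula gives, for $p<1$,

$$g_p(Y_p)-g_0(y_0)=\int_0^p\langle\nabla g_r(Y_r),\mu\rangle\,dr+\int_0^p\langle\nabla g_r(Y_r),d\mathsf B_r\rangle.$$

Take expectations, note that $\mathbb Eg_p(Y_p)=\mathbb Eg(y_0+p\mu+\xi)$, and let $p\uparrow1$. This proves the identity.

For the second moment, choose $1-p=(1+\|\mu\|^2)^{-1}$. The left side above lies in $[-1,1]$. The stochastic integral has second moment at most $\ln(1+\|\mu\|^2)/(2\pi)$. The remaining part of $\langle u,\mu\rangle$, integrated over $[p,1]$, has absolute value at most $\|\mu\|\sqrt{1-p}\le1$. The triangle inequality in $L^2$ finishes the proof. ∎
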